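# Linearly Many Columns Suffice for $\ell_p$ Sums, $0\le p\le 2$

Claude

*Autonomous unpublished manuscript*

**Key words:** column selection, sparsification, subspaces of $L_p$, hypergraph cuts, interior method.

**Abbreviated title:** Linearly Many Columns Suffice

## Abstract

Dantzig and Ye proposed building the ellipsoid of an interior method from a number of columns proportional to the dimension $m$. That ellipsoid is a level set of a sum of squares, and we take up the same question for sums of $p$-th powers. Let $a_1,\dots,a_n\in R^m$, $0\le p\le 2$ and $0<\varepsilon<1$. We prove that there are nonnegative weights $w_j$, at most $Cm/\varepsilon^2$ of them nonzero, such that $\sum w_j|ya_j|^p$ is within a factor $1\pm\varepsilon$ of $\sum|ya_j|^p$ for every $y$. The constant $C$ is absolute. Consequently every $m$-dimensional subspace of $L_p$, $1\le p\le2$, embeds in $\ell_p^N$ with distortion $1+\varepsilon$ and $N=O(m/\varepsilon^2)$. Linear bounds were known for $p=1$ and $p=2$.

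The same argument gives every weighted hypergraph on $v$ vertices a cut sparsifier with $O(v/\varepsilon^2)$ edges. For $n\ge m$ it also gives one set of $O(m\varepsilon^{-2}\log(2n/m))$ weighted columns that serves simultaneously for all Bernstein functions of $(ya_j)^2$. In each case, $k$ linear functions of the weights can be preserved exactly with $O(k)$ further columns.

Columns are removed in rounds. Each round starts from random signs and switches them off on the columns where the worst test vectors concentrate. These columns are found by Brouwer's fixed point theorem. The results are existence theorems, and no polynomial running time is claimed.

## 1. Dikin's Ellipsoid and Other Sums over Columns

Consider a linear program in the dual form

$$(\mathcal D)\qquad \text{maximize } yb\quad\text{subject to}\quad s(y)=c-yA\ge0,$$

where $y\in R^m$ is a row vector and $A$ has columns $a_1,\dots,a_n$. At an interior point $y^0$, Dikin's method [9] replaces the feasible region by the ellipsoid

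$$\sum_{j=1}^n\left(\frac{(y-y^0)a_j}{s_j(y^0)}\right)^2\le1. \tag{1.1}$$

The build-up method of Dantzig and Ye [8] keeps only some terms of this sum. Their Theorem 8 shows that, when $n=2m+1$, one term can be omitted without the ellipsoid leaving the feasible region. They offer this as evidence that the number of columns needed is governed by $m$ and not by $n$.

After translating $y$ and scaling the columns, the left side of (1.1) is the case $f(t)=t^2$ of

$$F(y)=\sum_{j=1}^n f(ya_j). \tag{1.2}$$

We ask how many terms of (1.2) are needed to reproduce $F$ everywhere, if the retained terms may be reweighted. Our main case is $f(t)=|t|^p$. For $p=0$ this means $f(0)=0$ and $f(t)=1$ otherwise.

We also treat the class $\mathcal F$ of all functions

$$f(t)=\alpha t^2+\int_{(0,\infty)}\bigl(1-e^{-rt^2}\bigr)\,d\nu(r), \tag{1.3}$$

where $\alpha\ge0$ and $\nu$ is a nonnegative measure with $\int\min(1,r)\,d\nu<\infty$. These are the Bernstein functions of $t^2$ that vanish at $0$. Equivalently, $f$ is even and continuous, $f(0)=0$, and $x\mapsto f(\sqrt x)$ has a completely monotone derivative. The class contains $|t|^p$ for $0<p\le2$, as well as

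$$\log(1+t^2),\qquad \sqrt{1+t^2}-1,\qquad \frac{t^2}{1+t^2},\qquad \omega(t)=|t|-\log(1+|t|).$$

For $\omega$, the derivative in question is $1/(2+2\sqrt x)$. This function describes the growth of the logarithmic barrier outside the ellipsoid (1.1).

One definition covers all our cases. Let $\mathcal U$ be a set of nonnegative vectors in $R^n$, and let $w^0\ge0$ be starting weights. We call $w\ge0$ an *$\varepsilon$-sparsifier* if it vanishes wherever $w^0$ does and

$$|w\cdot u-w^0\cdot u|\le\varepsilon\,w^0\cdot u\qquad\text{for all }u\in\mathcal U. \tag{1.4}$$

Its *size* is the number of its nonzero entries. For (1.2), $w^0$ is the vector $\mathbf 1$ of ones and $\mathcal U$ consists of the vectors $(f(ya_j))_j$. Throughout, $0<\varepsilon<1$, and $C$ denotes an absolute constant that may change from one statement to the next.

Section 3 shows how to remove a fixed fraction of the columns. Section 4 repeats this step, Section 5 proves the main results (Theorems 4, 5 and 6), and Section 6 gives lower bounds.

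## 2. Motivation for the Thinning Procedure

For $p=2$, Batson, Spielman and Srivastava [3] found sparsifiers of size $O(m/\varepsilon^2)$. Friedland [11] treats this case with exact linear side conditions.

For other exponents the question was studied as the problem of embedding subspaces of $L_p$ in $\ell_p^N$, notably by Schechtman [20] and by Bourgain, Lindenstrauss and Milman [4]. For fixed $p$ and $\varepsilon$, Talagrand obtained $O(m\log m)$ columns when $p=1$ [23] and $O(m\log m(\log\log m)^2)$ when $1<p<2$ [24]. Zvavitch [26] obtained the latter bound for $0<p<1$. Efficient sampling methods, also with logarithmic losses, are due to Cohen and Peng [7] and, for a broad class of functions $f$, to Jambulapati, Lee, Liu and Sidford [12].

Reis and Rothvoss [19] recently removed the logarithm for $p=1$. They use the fact that the volume left after subtracting a segment from a convex body is convex in the length of the segment. Each term $|ya_j|$ corresponds to a segment, but $|ya_j|^p$ does not. To our knowledge, no linear bound was known for $0<p<1$ or $1<p<2$.

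The case $p=0$ belongs to a different literature. Chen, Khanna and Nagda [6] gave hypergraph cut sparsifiers with $O(v\log v/\varepsilon^2)$ edges. Khanna, Putterman and Sudan [13] gave nearly linear sparsifiers for linear codes. Brakensiek and Guruswami [5] showed that the chain length of a set family determines the size of its weighted sparsifiers up to logarithmic factors; see also Lovett, Meka and Wang [15]. Basu, Kothari, Meka and Tudose [2] extended the volume method to abelian Cayley graphs, which covers binary linear codes. Theorem 5 removes the logarithms for every weighted set family.

The source of the logarithm is easy to see. Suppose each weight is doubled or set to zero by a coin toss. If $A$ consists of many copies of each of $m$ unit vectors, the error in the worst coordinate exceeds the typical error by a factor of order $\sqrt{\log m}$. The remedy in this example is to leave the few badly treated groups of columns unchanged.

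Our main idea is a way to do this for any matrix. We leave unchanged the columns on which a mixture of the worst test vectors is unusually large. This rule is circular, because it changes which test vectors are worst, so we take a fixed point. The error at the fixed point involves only the moderate entries of the mixture $u$, and is therefore a Lipschitz function of $e^{-u}$. For the sums (1.2), the vectors $e^{-u}$ correlate with random signs no more than half-spaces do, up to a constant factor.

Several ingredients are borrowed:

- Partial coloring is a standard method of discrepancy theory [22], and its repeated use for sparsification follows [18], [19].
- Lemma 2.1 is the classical argument behind Schoenberg's work [21].
- Extracting a cube from many sign patterns follows Elton [10].
- The parametrization of sign changes by a sphere is from Pinkus [17].
- The role of the VC dimension of unions in sparsification was recognized in [5].

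## 3. Proof of the Partial Coloring Step

Let $\sigma$ be uniformly distributed on $\{-1,1\}^h$. For a bounded set $T\subset R^h$, put

$$\mathcal R(T)=E\sup_{t\in T}\sigma\cdot t .$$

This quantity is unchanged by translating $T$, reflecting it through the origin, or taking its closed convex hull. Besides the theorems of Brouwer and Borsuk–Ulam, we use three standard facts.

**Facts:**

**(F1)** *Contraction* [14], [16]. If each $\phi_j$ has Lipschitz constant $L$, then
$$E\sup_{t\in T}\sum_j\sigma_j\phi_j(t_j)\le L\,\mathcal R(T).$$
If $\phi$ is a function of two variables with Euclidean Lipschitz constant $L$, then
$$E\sup_{t,t'\in T}\sum_j\sigma_j\phi(t_j,t'_j)\le2\sqrt2\,L\,\mathcal R(T).$$

**(F2)** *Dudley's bound* [25, Section 8.3]. If $T$ consists of the indicator vectors of a set family of VC dimension at most $\ell$, where $\ell\ge1$, then $\mathcal R(T)\le C_0\sqrt{\ell h}$ with $C_0$ absolute. Half-spaces in $R^m$ have VC dimension $m+1$.

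**(F3)** *Sauer–Shelah lemma* [25, Section 8.3]. Let $0<\alpha\le1/2$ and let $H$ be the binary entropy. A set of sign vectors of length at most $h$ that shatters no more than $\alpha h$ coordinates has at most $\sum_{i\le\alpha h}\binom hi\le2^{H(\alpha)h}$ members.

**Definitions:** Products and exponentials of vectors are taken coordinatewise. For a set $\mathcal V$ of nonnegative vectors in $R^h$, let $\operatorname{cone}\mathcal V$ be the closed convex cone it generates. For $d>0$, we call $\mathcal V$ *$d$-tame* if

$$\mathcal R\bigl(\{e^{-u}:u\in\operatorname{cone}\mathcal V\}\bigr)\le\sqrt{dh}. \tag{3.1}$$

By continuity, it is enough to check (3.1) for finite nonnegative combinations $u$. We fix $K=12000$.

**Theorem 1.** Let $\mathcal V\subset R^h$ be $d$-tame, let $B$ be a $k\times h$ matrix, and suppose $h\ge\max(100,8k)$. Then there is $\chi\in[-1,1]^h$ such that $B\chi=0$, at least $h/16$ entries of $\chi$ equal $-1$, and

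$$|\chi\cdot u|\le K\sqrt{d/h}\ \sum_j u_j\qquad\text{for all }u\in\operatorname{cone}\mathcal V. \tag{3.2}$$

The proof uses two lemmas. Let $X$ be the set of all $\chi\in[-1,1]^h$ that satisfy (3.2). It is convex and symmetric about the origin.

**Lemma 1.1.** For at least half of the sign vectors $\sigma$, some $\chi\in X$ agrees with $\sigma$ in all but at most $h/100$ coordinates.

**Proof of Lemma 1.1.** Define the nonempty compact convex set

$$\mathcal K=\Bigl\{(u,v):u,v\in\operatorname{cone}\mathcal V,\ \ \sum_j(u_j+v_j)\le h/100\Bigr\}.$$

Let $g(x)=1$ on $[0,1]$, $g(x)=2-x$ on $[1,2]$, and $g(x)=0$ for $x\ge2$. Put

$$\theta(x,x')=(x-x')\,g(x+x'),\qquad Z(\sigma)=\max_{(u,v)\in\mathcal K}\sum_j\sigma_j\theta(u_j,v_j).$$

On the nonnegative quadrant, $\theta$ is continuous and piecewise smooth. Its partial derivatives are at most $2$ in absolute value, and they vanish for $x+x'>2$. As a function of $(e^{-x},e^{-x'})\in(0,1]^2$, it therefore has partial derivatives at most $2e^2$ in absolute value, and Lipschitz constant at most $2\sqrt2e^2$. By (F1) and (3.1),

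$$EZ\le8e^2\sqrt{dh}\le60\sqrt{dh}.$$

Since $(0,0)\in\mathcal K$, we have $Z\ge0$. Markov's inequality now gives

$$Z(\sigma)\le120\sqrt{dh} \tag{3.3}$$

for at least half of all $\sigma$.

Fix such a $\sigma$. For $(u,v)\in\mathcal K$ define $\chi=\chi(u,v)$ by

$$\chi_j=\sigma_j\,g(u_j+v_j). \tag{3.4}$$

Map $(u,v)$ to the Euclidean projection of $(u+\chi,\,v-\chi)$ onto $\mathcal K$. This map is continuous, so it has a fixed point $(u,v)$. At that point, the optimality condition for the projection gives, for all $(u',v')\in\mathcal K$,

$$\chi\cdot(u'-v')\le\chi\cdot(u-v)=\sum_j\sigma_j\theta(u_j,v_j)\le Z(\sigma). \tag{3.5}$$

Take any nonzero $z\in\operatorname{cone}\mathcal V$ and scale it so that $\sum z_j=h/100$. Substituting $(z,0)$ and $(0,z)$ in (3.5) and using (3.3), we obtain

$$|\chi\cdot z|\le120\sqrt{dh}=K\sqrt{d/h}\ \sum_jz_j .$$

Hence $\chi\in X$. Finally, $\chi_j\ne\sigma_j$ requires $u_j+v_j>1$, and this holds for at most $h/100$ indices. Q.E.D.

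**Lemma 1.2.** There is a set $I$ of more than $h/4$ indices such that every sign vector on $I$ is the restriction of a point of $X$.

**Proof of Lemma 1.2.** Since $H(1/100)<0.081$, there are at most $2^{0.081h}$ possible sets of disagreement in Lemma 1.1. One of them therefore occurs for at least $2^{0.919h-1}$ sign vectors.

Delete the coordinates in this set. The number of distinct sign vectors that remain is at least $2^{0.909h-1}\ge2^{0.899h}$, and each is the restriction of a point of $X$. Since $H(1/4)<0.812$, (F3) shows that they shatter more than $h/4$ coordinates. Q.E.D.

**Proof of Theorem 1.** Renumber so that $I=\{1,\dots,r\}$. For each $\tau\in\{-1,1\}^r$ choose an extension $\chi^\tau\in X$. By symmetry of $X$, we may require $\chi^{-\tau}=-\chi^\tau$. For $z\in[-1,1]^r$ put

$$\psi(z)=\sum_\tau\Bigl(\prod_{i=1}^r\frac{1+\tau_iz_i}2\Bigr)\chi^\tau .$$

The map $\psi$ is continuous and odd. Its values lie in $X$, and $\psi(z)$ agrees with $z$ on $I$.

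Given a unit vector $x\in R^{k+1}$, cut $[0,r]$ into consecutive intervals of lengths $rx_1^2,\dots,rx_{k+1}^2$. Take the step function equal to $\operatorname{sign}x_i$ on the $i$-th interval, and let $z_j(x)$ be its integral over $[j-1,j]$. Then $z(x)$ is continuous and odd in $x$. There are at most $k$ cut points, so at most $k$ entries of $z(x)$ differ from $\pm1$.

By the Borsuk–Ulam theorem, $B\psi(z(x))=0$ for some $x$. The vector $\psi(z(x))$ has at least $r-k>h/8$ entries equal to $\pm1$. Either it or its negative is the required $\chi$. Q.E.D.

To apply Theorem 1, we need to know which families are tame.

**Theorem 2.** There is an absolute constant $C_1\ge1$ with the following properties.

(a) For any $a_1,\dots,a_h\in R^m$, the set of all vectors $(f(ya_j))_j$ with $y\in R^m$ and $f\in\mathcal F$ is $C_1m$-tame.

(b) Let $\mathcal T$ be a family of subsets of $\{1,\dots,h\}$. Suppose its unions, including the empty union, form a family of VC dimension at most $\ell$, where $\ell\ge1$. Then the set of indicator vectors of members of $\mathcal T$ is $C_1\ell$-tame.

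**Lemma 2.1.** Let $G\subset[0,1]^h$ contain $\mathbf 1$ and be closed under products. Let $\hat G$ be its closed convex hull. Then

$$\mathcal N(G)=\{u\ge0:\ e^{-\lambda u}\in\hat G\ \text{ for all }\lambda\ge0\}$$

is a closed convex cone, and it contains $\mathbf 1-z$ for every $z\in G$.

**Proof of Lemma 2.1.** The product is bilinear and continuous, so $\hat G$ is closed under products. It follows that $\mathcal N(G)$ is closed under sums. It is plainly closed under limits and nonnegative multiples. For $z\in G$,

$$e^{-\lambda(\mathbf 1-z)}=\sum_{i\ge0}e^{-\lambda}\frac{\lambda^i}{i!}\,z^i .$$

This is an average of points of $G$, so it lies in $\hat G$. Q.E.D.

**Proof of Theorem 2.** If $\mathcal V\subset\mathcal N(G)$, the left side of (3.1) is at most $\mathcal R(G)$. It therefore suffices to find a suitable $G$ in each case.

For (a), let $G$ consist of the vectors $(e^{-q_j})_j$, where $q_j=a_j^TMa_j$ and $M$ ranges over the positive semidefinite matrices. This set contains $\mathbf 1$ and is closed under products. The cone $\mathcal N(G)$ contains $((ya_j)^2)_j$ by definition, and it contains $(1-e^{-r(ya_j)^2})_j$ by Lemma 2.1. By (1.3), it contains $(f(ya_j))_j$ for every $f\in\mathcal F$.

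To bound $\mathcal R(G)$, let $Y$ be a centered Gaussian row vector with covariance $M$. Let $\xi$ be an independent standard normal variable. Then

$$t_j:=\Pr(Ya_j>|\xi|)=\frac1\pi\arctan\sqrt{q_j}\,.$$

The vector $t$ is an average of indicator vectors of sets $\{j:ya_j>\gamma\}$. By (F2), the set $T$ of all vectors $t$ that arise in this way satisfies $\mathcal R(T)\le C_0\sqrt{(m+1)h}$.

Now $e^{-q_j}=\phi(t_j)$, where $\phi(t)=\exp(-\tan^2\pi t)$ on $[0,1/2)$. Writing $x=\tan\pi t$, we find

$$|\phi'(t)|=2\pi x(1+x^2)e^{-x^2}\le4\pi/e<5 .$$

By (F1), $\mathcal R(G)\le5C_0\sqrt{2mh}$.

For (b), let $G$ consist of the indicator vectors of the complements of unions of members of $\mathcal T$. It contains $\mathbf 1$ and is closed under products. By Lemma 2.1, $\mathcal N(G)$ contains the indicator of every member of $\mathcal T$. By (F2), $\mathcal R(G)\le C_0\sqrt{\ell h}$.

Both parts therefore hold with $C_1=\max(1,50C_0^2)$. Q.E.D.

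## 4. The Thinning Procedure

We are given $\mathcal U$, $w^0$ and $\varepsilon$ as in (1.4), a $k\times n$ matrix $B$, and a number $d\ge1$. The value $k=0$ is allowed. Put

$$h^*=\max\bigl\{8k,\ (96K)^2d/\varepsilon^2\bigr\}. \tag{4.1}$$

At the start of round $t$ we have weights $w^t$. Let $\beta^t$ be the set of indices with positive weight, and put

$$h^t=|\beta^t|,\qquad \delta_t=K\sqrt{d/h^t}.$$

The first subroutine is

*choose-test-family:*

Select a $d$-tame set $\mathcal V^t$ of nonnegative vectors indexed by $\beta^t$. Three rules for doing this are given in Section 5.

The second subroutine is

*find-partial-coloring:*

Apply Theorem 1 to $\mathcal V^t$ and to the columns of $B\,\mathrm{Diag}(w^t)$ indexed by $\beta^t$. Extend the resulting $\chi$ by zeros outside $\beta^t$.

These are combined as follows.

> **Program;**
>
> $t:=0$;
>
> **while** $h^t>h^*$ **do begin**
>
> &emsp;*choose-test-family*;
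>
> &emsp;*find-partial-coloring*;
>
> &emsp;$w_j^{t+1}:=w_j^t(1+\chi_j)$ for all $j$;
>
> &emsp;$t:=t+1$;
>
> **end while**;
>
> output $w:=w^t$;
>
> **end program.**

## 5. Proof of Accuracy of the Thinning Procedure

**Theorem 3.** Suppose that in every round

(i) $\mathcal V^t$ is $d$-tame;

(ii) $|w^{t+1}\cdot u-w^t\cdot u|\le\delta_t\,(w^t\cdot u+w^0\cdot u)$ for all $u\in\mathcal U$.

Then the procedure terminates with an $\varepsilon$-sparsifier $w$ of size at most $C(d/\varepsilon^2+k)$, and $Bw=Bw^0$.

**Proof of Theorem 3.** By (i) and (4.1), Theorem 1 applies in each round. The weights remain nonnegative, zero weights remain zero, and $Bw^{t+1}=Bw^t$. Moreover,

$$h^{t+1}\le(15/16)\,h^t. \tag{5.1}$$

The procedure therefore stops with at most $h^*$ positive weights. Summing backwards from the last round, we obtain

$$\sum_t\delta_t\le\frac{K\sqrt{d/h^*}}{1-\sqrt{15/16}}\le32K\sqrt{d/h^*}\le\varepsilon/3 .$$

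Fix $u\in\mathcal U$, and assume inductively that $w^i\cdot u\le2w^0\cdot u$ for $i\le t$. By (ii),

$$|w^{t+1}\cdot u-w^0\cdot u|\le3\Bigl(\sum_{i\le t}\delta_i\Bigr)w^0\cdot u\le\varepsilon\,w^0\cdot u .$$

This continues the induction and proves (1.4). Q.E.D.

We now come to the main result.

**Theorem 4.** Let $a_1,\dots,a_n\in R^m$, let $0\le p\le2$, and let $B$ be a $k\times n$ matrix. There is $w\ge0$, with at most $C(m/\varepsilon^2+k)$ nonzero entries, such that $Bw=B\mathbf 1$ and

$$(1-\varepsilon)\sum_j|ya_j|^p\le\sum_jw_j|ya_j|^p\le(1+\varepsilon)\sum_j|ya_j|^p\qquad\text{for all }y\in R^m. \tag{5.2}$$

The constant $C$ does not depend on $p$.

**Proof of Theorem 4.** The case $p=0$ is contained in Corollary 5.1(a) below. For $p>0$, take $w^0=\mathbf 1$ and $d=C_1m$, and use

**Rule 1:** $\mathcal V^t$ consists of the vectors $(w_j^t|ya_j|^p)_{j\in\beta^t}$ with $y\in R^m$.

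These are the vectors $(|y\bar a_j|^p)_j$ for the rescaled columns $\bar a_j=(w_j^t)^{1/p}a_j$. Condition (i) therefore follows from Theorem 2(a). Inequality (3.2) reads

$$\Bigl|\sum_j\chi_jw_j^t|ya_j|^p\Bigr|\le\delta_t\sum_jw_j^t|ya_j|^p ,$$

which implies (ii). Now apply Theorem 3. Q.E.D.

**Corollary 4.1.** For $0<p\le2$, every $m$-dimensional subspace of real $L_p$ embeds linearly in $\ell_p^N$ with distortion at most $1+\varepsilon$, for some $N\le Cm/(p\varepsilon)^2$.

**Proof of Corollary 4.1.** Put $\varepsilon'=p\varepsilon/10$. Approximate a basis of the subspace by simple functions on a common finite partition. A close enough approximation gives a linear map into some $\ell_p^n$ that preserves $\|\cdot\|_p^p$ within a factor $1\pm\varepsilon'$. Apply Theorem 4 with accuracy $\varepsilon'$, and multiply coordinate $j$ by $w_j^{1/p}$. The total distortion is at most

$$\left(\frac{1+\varepsilon'}{1-\varepsilon'}\right)^{2/p}\le e^{\varepsilon/2}\le1+\varepsilon .$$

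Q.E.D.

We turn to set families. The *chain length* of a family $\mathcal S$ of subsets of $\{1,\dots,n\}$ is the largest $r$ for which there are indices $j_1,\dots,j_r$ and sets $S_1,\dots,S_r\in\mathcal S$ with

$$j_i\in S_i,\qquad j_1,\dots,j_{i-1}\notin S_i\qquad(i=1,\dots,r). \tag{5.3}$$

**Theorem 5.** Let $\mathcal S$ have chain length at most $\ell$, where $\ell\ge1$. Let $w^0\ge0$, and let $B$ be a $k\times n$ matrix. Then the indicator vectors of $\mathcal S$ have an $\varepsilon$-sparsifier $w$ of size at most $C(\ell/\varepsilon^2+k)$ with $Bw=Bw^0$.

**Proof of Theorem 5.** Take $d=C_1\ell$, and use

**Rule 2:** $\mathcal V^t$ consists of the indicators of the sets $S\cap\{j:w_j^t>\gamma\}$ with $S\in\mathcal S$ and $\gamma\ge0$.

Suppose that unions of these sets shatter $I=\{j_1,\dots,j_r\}$, numbered so that $w^t_{j_1}\ge\dots\ge w^t_{j_r}$. For each $i$, some union meets $I$ in exactly $\{j_i\}$. One of the sets in that union does so too; call it $S_i\cap\{j:w_j^t>\gamma_i\}$.

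The indices $j_1,\dots,j_{i-1}$ have weight at least $w^t_{j_i}>\gamma_i$, so they must lie outside $S_i$. This is (5.3), and hence $r\le\ell$. Condition (i) follows from Theorem 2(b).

For fixed $S$, integrate the indicators of Rule 2 over $\gamma\ge0$. The result equals $w_j^t$ on $S$ and zero elsewhere, and it lies in $\operatorname{cone}\mathcal V^t$. Applying (3.2) to this vector gives (ii). Q.E.D.

**Corollary 5.1.**

(a) Let a linear code of dimension at most $m$ over any field be given, with nonnegative weights on its coordinates. Then at most $Cm/\varepsilon^2$ reweighted coordinates preserve the weighted Hamming weight of every codeword within a factor $1\pm\varepsilon$.

(b) Let a hypergraph on $v$ vertices be given, with nonnegative edge weights. Then at most $Cv/\varepsilon^2$ reweighted edges preserve the weight of every cut within a factor $1\pm\varepsilon$. Here an edge is cut if it has vertices on both sides.

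**Proof of Corollary 5.1.** For (a), the sets are $\{j:ya_j\ne0\}$, where the $a_j$ are the columns of a generator matrix. Condition (5.3) implies that $a_{j_i}$ lies outside the span of the earlier columns. Thus $r\le m$.

For (b), the sets are the cuts. The cut $S_i$ contains none of the edges $j_1,\dots,j_{i-1}$, so each side of it is a union of connected components formed by those edges. Since $j_i\in S_i$, adding the edge $j_i$ lowers the number of components. Thus $r\le v-1$. Q.E.D.

For a general $f\in\mathcal F$, the weights cannot be absorbed into the columns. This costs one logarithm, but the same weights then work for the whole class.

**Theorem 6.** Let $a_1,\dots,a_n\in R^m$ with $n\ge m$, and let $B$ be a $k\times n$ matrix. There is $w\ge0$, with at most $C(m\varepsilon^{-2}\log(2n/m)+k)$ nonzero entries, such that $Bw=B\mathbf 1$ and

$$\Bigl|\sum_j(w_j-1)f(ya_j)\Bigr|\le\varepsilon\sum_jf(ya_j)\qquad\text{for all }y\in R^m\text{ and }f\in\mathcal F. \tag{5.4}$$

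**Proof of Theorem 6.** Take $w^0=\mathbf 1$ and

$$\eta=\sqrt{m/n},\qquad J=12\log_2(2n/m),\qquad d=4C_1mJ .$$

In round $t$, let $\bar w_j=w_j^t$ if $w_j^t\ge\eta$, and let $\bar w_j=0$ otherwise. Use

**Rule 3:** $\mathcal V^t$ consists of the vectors $(\bar w_jf(ya_j))_{j\in\beta^t}$ with $y\in R^m$ and $f\in\mathcal F$.

If round $t$ is executed, (5.1) gives $m\le h^t\le(15/16)^tn$, so $t\le11\log_2(n/m)$. A weight at most doubles in a round, and hence $w_j^t\le(n/m)^{11}$. The indices with $\bar w_j>0$ therefore fall into at most $J$ classes

$$\beta_i=\{j:\ 2^i\eta\le w_j^t<2^{i+1}\eta\},\qquad i\ge0 .$$

A finite nonnegative combination of members of $\mathcal V^t$ has the form $(\bar w_ju_j)_j$, where $u$ is the same combination of the unweighted vectors. For $j\in\beta_i$,

$$e^{-\bar w_ju_j}=\bigl(e^{-2^i\eta u_j}\bigr)^{\lambda_j},\qquad\lambda_j=\frac{\bar w_j}{2^i\eta}\in[1,2).$$

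The vector $2^i\eta u$ is again a nonnegative combination of unweighted vectors, and $z\mapsto z^{\lambda_j}$ has Lipschitz constant at most $2$ on $[0,1]$. Coordinates with $\bar w_j=0$ are constant and contribute nothing to $\mathcal R$. Applying (F1) and Theorem 2(a) to each class separately, we bound the left side of (3.1) by

$$\sum_i2\sqrt{C_1m|\beta_i|}\le2\sqrt{C_1mJh^t}=\sqrt{dh^t}.$$

This proves (i).

For (ii), let $u_j=f(ya_j)$. Use (3.2) on the indices with $w_j^t\ge\eta$, and use $|\chi_j|\le1$ on the others. Then

$$\Bigl|\sum_j\chi_jw_j^tu_j\Bigr|\le\delta_t\,w^t\cdot u+\eta\,\mathbf 1\cdot u .$$

Since $\eta\le\delta_t$, condition (ii) holds. Q.E.D.

We can now return to $(\mathcal D)$. Fix $y^0$ with $s(y^0)>0$. For weights $w$, define the weighted barrier and its nonlinear part by

$$\Phi_w(y)=-\sum_jw_j\log\frac{s_j(y)}{s_j(y^0)},\qquad \Psi_w(y)=\Phi_w(y)-(y-y^0)\nabla\Phi_w(y^0).$$

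**Corollary 6.1.** If $n\ge m$, there is $w\ge0$ with at most $Cm\varepsilon^{-2}\log(2n/m)$ nonzero entries for which the following hold.

(a) At $y^0$, the barriers $\Phi_w$ and $\Phi_{\mathbf 1}$ have equal gradients, and their Hessians agree within a factor $1\pm\varepsilon$.

(b) Whenever $s(y)\ge s(y^0)/2$,

$$\tfrac13(1-\varepsilon)\,\Psi_{\mathbf 1}(y)\le\Psi_w(y)\le3(1+\varepsilon)\,\Psi_{\mathbf 1}(y).$$

The region in (b) is the entire feasible region shrunk by one half about $y^0$. It can be far larger than the ellipsoid (1.1).

**Proof of Corollary 6.1.** Apply Theorem 6 to the columns $a_j/s_j(y^0)$, and let $B$ be the matrix of these columns. The equation $Bw=B\mathbf 1$ and the choice $f(t)=t^2$ give (a).

Put $t_j=-(y-y^0)a_j/s_j(y^0)$, so that $\Psi_w(y)=\sum w_j(t_j-\log(1+t_j))$. Comparing derivatives shows that

$$\omega(t)\le t-\log(1+t)\le3\,\omega(t)\qquad\text{for }t\ge-1/2 .$$

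The choice $f=\omega$ now gives (b). Q.E.D.

## 6. Number of Columns That Must Be Kept

Theorem 4 has the correct order for each $p\in[0,2]$ when $m^{-1/2}<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. To see this, let $A$ be the signed incidence matrix of a graph on $m$ vertices. If $y$ has entries $0$ and $1$, then $|ya_j|^p$ indicates whether edge $j$ is cut, whatever the value of $p$. So (5.2) yields a cut sparsifier. Andoni, Krauthgamer and Woodruff [1] proved that, in this range of $\varepsilon$, some graphs require $\Omega(m/\varepsilon^2)$ edges in every cut sparsifier. The same graphs show that both parts of Corollary 5.1 have the correct order in this range.

For fixed $\varepsilon\le1/2$, the logarithm in Theorem 6 is also necessary, even for a single function.

**Theorem 7.** Let $f(t)=t^2/(1+t^2)$, and let $n=4^Lm$ for an integer $L\ge1$. There are $n$ columns in $R^m$ such that every $w\ge0$ satisfying (5.4) for this $f$, with $\varepsilon\le1/2$, has at least $mL$ nonzero entries.

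**Proof of Theorem 7.** It suffices to treat $m=1$, since a copy of the example can then be placed on each coordinate axis.

Put $\rho=3\cdot2^L$. Group $0$ is a single column equal to $1$. For $1\le l\le L$, group $l$ consists of $3\cdot4^{l-1}$ columns equal to $\rho^{-2l}$. Groups $0,\dots,l$ thus contain $4^l$ columns in all.

At $y_l=\rho^{2l+1}$, each term of (1.2) from groups $0,\dots,l$ lies between $1-\rho^{-2}$ and $1$. Each later term lies between $0$ and $\rho^{-2}$. Hence

$$|F(y_l)-4^l|\le4^L\rho^{-2}=1/9 .$$

Let $F_w$ be the weighted sum. For $1\le l\le L$, (5.4) gives

$$F_w(y_l)-F_w(y_{l-1})\ge\tfrac12\bigl(4^l-\tfrac19\bigr)-\tfrac32\bigl(4^{l-1}+\tfrac19\bigr)\ge\tfrac5{18}. \tag{6.1}$$

Letting $y\to\infty$ in (5.4) shows that $\sum w_j\le\frac32\cdot4^L$. If group $l$ had no positive weight, the left side of (6.1) would be at most $\rho^{-2}\sum w_j\le1/6$, a contradiction. So each of the groups $1,\dots,L$ retains a column. Q.E.D.

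Two limitations should be noted. First, Lemma 1.1 supplies a fixed point but no efficient way to find it. Our results therefore bound the number of columns that must be kept, and not the work of selecting them or the number of minor cycles in [8]. Second, $|t|^p$ does not belong to $\mathcal F$ when $p>2$. By Theorem 3, a bound of $O(m^{p/2}/\varepsilon^2)$ columns would follow if the vectors $(|ya_j|^p)_j$ were $O(m^{p/2})$-tame for every choice of columns. We have not proved this.
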